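\documentclass[11pt, a4paper]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage{natbib}
\usepackage[margin = 2.5cm]{geometry}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Finiteness under the Jeffreys-prior penalty \\ from a single Rayleigh quotient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  A short proof is given of the theorem of Kosmidis and Firth that
  binomial regression estimates are finite when the likelihood is
  multiplied by a positive power of the Jeffreys prior. In logistic
  regression, the quadratic form of the information matrix at the
  parameter vector itself never exceeds the number of trials. The
  smallest eigenvalue, and with it the determinant, therefore vanishes
  uniformly as the parameter diverges. The argument needs no partition
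  of the observations and no expansion into minors, and it extends to
  every link function covered by the original result. For the logit
  link it also quantifies shrinkage, through a bound on the fitted
  log-odds that depends on neither the covariates nor the responses.

  \noindent Keywords: \textit{bias reduction}; \textit{data
    separation}; \textit{expected information}; \textit{penalized
    likelihood}; \textit{Wald statistic}
\end{abstract}

\section{Introduction}

Logistic regression is routinely fitted to data for which no finite
maximum likelihood estimate exists. Let $y_1, \ldots, y_n$ be
independent binomial counts out of $m_1, \ldots, m_n \ge 1$ trials,
and let the covariate vectors $x_1, \ldots, x_n \in \mathbb{R}^p$ be
the rows of a matrix $X$. The model specifies the success
probabilities as
\[
  \pi_i = G(\eta_i), \quad \eta_i = x_i^\top \beta, \quad
  G(\eta) = 1/(1 + e^{-\eta}) \quad (i = 1, \ldots, n).
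\]
Its log-likelihood, without the binomial coefficients, and its
expected information are
\begin{equation}
  \label{model}
  l(\beta) = \sum_{i=1}^n \{ y_i \log \pi_i + (m_i - y_i) \log(1 - \pi_i) \} \le 0,
  \qquad
  F(\beta) = \sum_{i=1}^n m_i \omega(\eta_i) x_i x_i^\top ,
\end{equation}
where $\omega(\eta) = e^\eta/(1 + e^\eta)^2$. In matrix form,
$F(\beta) = X^\top W(\beta) X$ with
$W(\beta) = \diag\{m_i \omega(\eta_i)\}$.

For separated data the supremum of $l$ is not attained
\citep{albert}. A standard remedy, recommended by \citet{heinze} with
$a = 1/2$, is to maximize instead
\begin{equation}
  \label{pen}
  l^\dagger(\beta; a) = l(\beta) + a \log |F(\beta)| \quad (a > 0).
\end{equation}
That value of $a$ corresponds to the Jeffreys prior and gives the
reduced-bias estimator of \citet{firth}, who also sketched why the
estimates should be finite.

\citet[Theorem~1, Corollary~1 and \S~3]{kf} formulated the general
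result. If $X$ has rank $p$, then $|F(\beta)| \to 0$ along paths on
which some component of $\beta$ diverges, and so the maximizer
of~(\ref{pen}) is finite. The result covers every $a > 0$, and every
twice differentiable link whose working weights vanish in both tails.
Their proof sorts the observations according to whether $\eta_i$
converges or diverges. It then replaces the path by a straight line to
show that the rows of the first group have rank less than $p$.

\citet{ogawa} pointed out that existence of a maximizer calls for
decay that is uniform in the direction of $\beta$, and proved such
decay for the logit, probit and complementary log-log links. Theirs is
the closest work to the present one, and the simplest complete proof
that we know. It settles the case $n = p$ by a minimization over the
unit sphere. It then expands $|F(\beta)|$ by the Cauchy--Binet formula
and applies that case to each non-singular $p \times p$ submatrix of
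$X$. The same expansion was used by \citet{dowty} to bound the
normalizing constant of the Jeffreys prior.

Both proofs work with subsets of the rows of $X$. This can be avoided,
because a direction in which the information is small is known in
advance, namely that of $\beta$:
\begin{equation}
  \label{key}
  \beta^\top F(\beta) \beta = \sum_{i=1}^n m_i \, \eta_i^2 \, \omega(\eta_i).
\end{equation}
The function $\eta^2 \omega(\eta)$ is bounded, so there is no need to
know which linear predictors are large. The right-hand side stays
bounded while $\beta$ grows, which forces an eigenvalue of $F(\beta)$
to zero.

The quantity in~(\ref{key}) is familiar. At an estimate of $\beta$ it
is the Wald statistic for $\beta = 0$, and the failure of Wald
statistics to grow with the estimate was described by \citet{hauck}.
The weak curvature of the logistic log-likelihood along a large
parameter vector also features in analyses with random covariates;
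see, for example, \citet{chardon}. The contribution here is to use
these observations to prove finiteness and to bound the penalized
estimates, which we have not seen done before.

\section{Logistic regression}
\label{logistic}

\subsection{Preamble}

Write $\|\cdot\|$ for the Euclidean norm, $M = \sum_i m_i$ for the
number of trials, and $T = \sum_i m_i \|x_i\|^2$. The bounds in this
section come from~(\ref{key}) and the elementary inequality
\begin{equation}
  \label{weight}
  \omega(\eta) = \frac{1}{2 + 2\cosh\eta} \le \frac{1}{4 + \eta^2}.
\end{equation}
All proofs are in the Supplementary Material that follows the
references, and none relies on a result from the papers cited above.

\subsection{Finiteness}

\begin{theorem}
  \label{vanish}
  For every $\beta \ne 0$,
  \[
    0 \le |F(\beta)| \le \frac{M (T/4)^{p-1}}{\|\beta\|^2}.
  \]
  In particular, $|F(\beta)| \to 0$ as $\|\beta\| \to \infty$.
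\end{theorem}

\begin{corollary}
  \label{finite}
  If $X$ has rank $p$ and $a > 0$, then, whatever the responses, the
  maximizers of $l^\dagger(\beta; a)$ form a non-empty compact subset
  of $\mathbb{R}^p$.
\end{corollary}

In Theorem~\ref{vanish}, the factor $M/\|\beta\|^2$ bounds the
smallest eigenvalue of $F(\beta)$, and $T/4$ bounds each of the
others. The bound involves $\beta$ only through its norm. It therefore
gives both the limit along paths in \citet[Theorem~1]{kf} and the
uniform limit in \citet[Lemma~2]{ogawa}.

\subsection{Shrinkage}

Measuring the eigenvalues of $F(\beta)$ relative to $F(0)$ gives a
version of Theorem~\ref{vanish} that is unaffected by linear
reparameterization. Let $s(\beta) = M^{-1} \sum_i m_i \eta_i^2$ be the
mean squared log-odds, a measure of departure from equiprobability.

\begin{theorem}
  \label{shrink}
  If $X$ has rank $p$, then
  \begin{itemize}
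  \item[i)] $|F(\beta)| \le |F(0)| / \{1 + s(\beta)/4\}$ for all
    $\beta$, so that zero is the unique maximizer of $|F(\beta)|$;
  \item[ii)] $\log |\sum_i m_i \pi_i (1 - \pi_i) x_i x_i^\top|$ is a
    concave function of $\pi \in (0, 1)^n$.
  \end{itemize}
\end{theorem}

\begin{corollary}
  \label{bound}
  If $X$ has rank $p$ and $a > 0$, then every maximizer $\tilde\beta$
  of $l^\dagger(\beta; a)$ satisfies
  $s(\tilde\beta) \le 4 (2^{M/a} - 1)$.
\end{corollary}

That the maximum in part i) is at zero was shown by \citet{chen} and
by \citet[Theorem~2]{kf}; the inequality adds a rate of decrease.
Part ii) is the other half of the latter theorem. It is included for
completeness, with a textbook argument.

By Corollary~\ref{bound}, the fitted probabilities stay away from $0$
and $1$ by a margin that depends only on $M$ and $a$. For fixed $M$
they tend to $1/2$ as $a \to \infty$, uniformly over all responses and
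all model matrices of full column rank.

\section{Non-logistic link functions}
\label{links}

\subsection{Preamble}

Now let $G: \mathbb{R} \to (0, 1)$ be any non-constant function with a
continuous derivative $g$. This includes the twice differentiable,
invertible functions of \citet[\S~3]{kf}. Expressions
(\ref{model})--(\ref{key}) apply with
\[
  \omega(\eta) = \frac{g(\eta)^2}{G(\eta)\{1 - G(\eta)\}}
\]
and the convention $\log 0 = -\infty$.

\subsection{Finiteness}

As $|\eta| \to \infty$, the weight $\omega(\eta)$ is $O(e^{-|\eta|})$
for the probit, log-log and complementary log-log links, and
$O(|\eta|^{-3})$ for the cauchit link. In all four cases
$\omega(\eta)$ and $\eta^2 \omega(\eta)$ are bounded, so only the
constants change in Theorem~\ref{vanish} and its proof. For the limit
alone it is enough that~(\ref{key}) be $o(\|\beta\|^2)$, and this
requires no rate of decay.

\begin{theorem}
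  \label{general}
  If $\omega(\eta) \to 0$ as $|\eta| \to \infty$, then
  $|F(\beta)| \to 0$ as $\|\beta\| \to \infty$, and
  Corollary~\ref{finite} holds for the model defined by $G$.
\end{theorem}

\section{Illustrations}
\label{illustrations}

One family of logistic models shows how far the bounds of
Section~\ref{logistic} can be improved. Take $p = 1$, $n = 2$,
$x_1 = 1$, $x_2 = t \in (0, 1]$, $m_1 = 1$ and $m_2 = M - 1 \ge 1$, so
that
\[
  F(\beta) = \omega(\beta) + (M - 1) t^2 \omega(t\beta).
\]
At $\beta = 1/t$ we have $F(\beta) \ge (M - 1)\omega(1)/\beta^2$,
while Theorem~\ref{vanish} gives $F(\beta) \le M/\beta^2$. Hence the
inverse-square rate is the best that holds uniformly over bounded
covariates.

For Corollary~\ref{bound}, let every trial be a success. Fix $a > 0$
and $\rho \in (1, 2)$, and put $t = \rho^{-M/(2a)}$. Since
$G(0) = 1/2 < 1/\rho$, there are constants $0 < \delta < c$ with
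$G(\delta) < G(c)/\rho$. The penalized likelihood
$P(\beta) = G(\beta) G(t\beta)^{M-1} F(\beta)^a$ satisfies
\[
  \sup_{\beta \le \delta/t} P(\beta) \le G(\delta)^{M-1} (M/4)^a,
  \qquad
  P(c/t) \ge \{G(c)/\rho\}^M \omega(c)^a .
\]
For large $M$ the second bound exceeds the first. Every maximizer then
has $\tilde\beta > \delta/t$, and so
$s(\tilde\beta) > \delta^2 \rho^{M/a}/M$. The base $2$ in
Corollary~\ref{bound} therefore cannot be replaced by any smaller
number.

\section{Concluding remarks}

The Cauchy--Binet argument can be shortened, and it can be adapted to
all the links of Section~\ref{links}. It still needs the expansion,
the removal of singular submatrices, and a growth estimate for each
submatrix that remains. The proof of Theorem~\ref{vanish} replaces
those steps by one Rayleigh quotient and a trace. It makes no use of
the rank of $X$, which enters the proof of finiteness only to ensure
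that the penalized likelihood is not identically zero.

The expansion keeps one advantage. For a fixed logistic model it gives
exponential decay of $|F(\beta)|$, and hence propriety of the Jeffreys
prior, which does not follow from Theorem~\ref{vanish}. As
Section~\ref{illustrations} shows, however, that exponential rate
cannot be uniform in $X$, and finiteness does not require it.

\section*{Supplementary material}

\subsection*{S1 \quad Proof of Theorem~\ref{vanish}}

The matrix $F(\beta)$ is positive semidefinite, with eigenvalues
$0 \le \lambda_1 \le \cdots \le \lambda_p$. By~(\ref{weight}),
$\eta^2\omega(\eta) \le 1$ and $\omega(\eta) \le 1/4$. Hence,
by~(\ref{key}) and~(\ref{model}),
\[
  \lambda_1 \le \frac{\beta^\top F(\beta)\beta}{\|\beta\|^2} \le \frac{M}{\|\beta\|^2},
  \qquad
  \lambda_p \le \tr F(\beta) \le \frac{T}{4},
\]
and $0 \le |F(\beta)| \le \lambda_1 \lambda_p^{p-1}$ gives the
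result. \qed

\subsection*{S2 \quad Proof of Corollary~\ref{finite}}

This step is the usual compactness argument, as in \citet{ogawa}. The
function
$P(\beta) = \exp l^\dagger(\beta; a) = e^{l(\beta)} |F(\beta)|^a$ is
continuous. It tends to zero as $\|\beta\| \to \infty$, by
Theorem~\ref{vanish} and $l \le 0$. Also $P(0) > 0$, because $X$ has
rank $p$. So $\{\beta : P(\beta) \ge P(0)\}$ is non-empty and compact.
The global maximum of $P$ is attained on this set, and the maximizers
form a closed subset of it. \qed

\subsection*{S3 \quad Proof of Theorem~\ref{shrink}}

For i), let $\beta \ne 0$ and write $s = s(\beta)$, which is positive
because $X$ has rank $p$. Since $0 \le \omega(\eta) \le \omega(0)$,
the eigenvalues of $F(0)^{-1/2} F(\beta) F(0)^{-1/2}$ lie in $[0, 1]$.
The determinant of this matrix is thus at most its smallest
eigenvalue, and so at most its Rayleigh quotient at
$F(0)^{1/2}\beta$. As $\beta^\top F(0)\beta = Ms/4$,
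\[
  \frac{|F(\beta)|}{|F(0)|}
  \le \frac{\beta^\top F(\beta)\beta}{\beta^\top F(0)\beta}
  \le \frac{4}{s} \sum_{i=1}^n \frac{m_i}{M} \, \frac{\eta_i^2}{4 + \eta_i^2}
  \le \frac{4}{s} \, \frac{s}{4 + s}
  = \frac{1}{1 + s/4}.
\]
The second inequality uses (\ref{key}) and~(\ref{weight}). The third
is Jensen's inequality for the concave function $u/(4 + u)$,
$u \ge 0$.

For ii), let $A$ and $B$ be positive definite. Summing
$\log\lambda \le \lambda - 1$ over the eigenvalues of
$B^{1/2} A B^{1/2}$ gives $\log|A| \le \tr(BA) - \log|B| - p$, with
equality at $B = A^{-1}$. The function in ii) is therefore the
minimum, over positive definite $B$, of
\[
  \sum_{i=1}^n m_i \pi_i (1 - \pi_i) \, x_i^\top B x_i - \log|B| - p .
\]
Each of these functions is concave in $\pi$, and so is their
minimum. \qed

\subsection*{S4 \quad Proof of Corollary~\ref{bound}}

Since $l \le 0$ and $l(0) = -M \log 2$,
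\[
  a \log|F(\tilde\beta)| \ge l^\dagger(\tilde\beta; a) \ge l^\dagger(0; a)
  = a \log|F(0)| - M \log 2 .
\]
Part i) of Theorem~\ref{shrink} now gives
$1 + s(\tilde\beta)/4 \le |F(0)|/|F(\tilde\beta)| \le 2^{M/a}$. \qed

\subsection*{S5 \quad Proof of Theorem~\ref{general}}

The function $\omega$ is continuous and vanishes at infinity, so it is
bounded by some $K$. Given $\epsilon > 0$, choose $R$ such that
$\omega(\eta) \le \epsilon$ for $|\eta| > R$. Then
$\eta^2 \omega(\eta) \le K R^2 + \epsilon \eta^2$ for all $\eta$.
Since $\sum_i m_i \eta_i^2 \le T \|\beta\|^2$, the two eigenvalue
bounds of Section~S1 become
\[
  \lambda_1 \le \frac{M K R^2}{\|\beta\|^2} + \epsilon T,
  \qquad
  \lambda_p \le K T .
\]
Letting $\|\beta\| \to \infty$ and then $\epsilon \to 0$ shows that
$|F(\beta)| \le \lambda_1 \lambda_p^{p-1} \to 0$.

The argument of Section~S2 now applies, with $0$ replaced by any $b$
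for which $|F(b)| > 0$. To find such a $b$, take $\eta_0$ with
$g(\eta_0) \ne 0$ and solve $x_i^\top b = \eta_0$ for $p$ linearly
independent rows of $X$. Those rows have positive weight at $b$, so
$F(b)$ is positive definite. \qed

\end{document}
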